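# Which Sequences Are Mercer Spectra of a Matérn Kernel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a Matérn kernel of non-integer order $\beta$ on $[0,1]^d$, let the design range over all probability measures, and determine which Mercer spectra occur. Up to constant factors in the values and indices, they are exactly the sequences for which $\lambda^{d/(d+2\beta)}\sum_n\log(1+\mu_n/\lambda)$ is almost increasing on $(0,1]$. The proof rests on two estimates whose constants do not depend on the measure. The first recovers the eigenvalues from the mass-to-capacity ratios of disjoint balls, and it fails at every integer order. The second identifies the information gain with the number of dyadic cubes on which this ratio exceeds $\lambda$. For $\beta<1$ we also show that the sum of the eigenvalues beyond the $n$th is comparable to the optimal $n$-point quantization error.

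## 1 Introduction

Suppose that we observe $N$ independent pairs from the model
$$Y=f^*(X)+\epsilon,\qquad X\sim\nu,$$
and estimate $f^*$ by kernel ridge regression:
$$f_{N,\lambda}=\arg\min_{f\in\mathcal H_K}\frac1N\sum_{i=1}^N(Y_i-f(X_i))^2+\lambda\|f\|_K^2 .$$
Learning rates for this estimator are expressed through the eigenvalues $\mu_n$ of $K$ on $L^2(\nu)$. Their decay is usually postulated, either as a power law [6, 9] or in a less regular form [3].

Talwai and Simchi-Levi [19] proposed to infer the decay instead. They compare the Mercer spectrum with the *Fourier spectrum* of $K$, which does not depend on $\nu$. For a Matérn kernel of order $\beta$ in dimension $d$, the Fourier spectrum is of order $n^{-1/p}$, where $p=d/(d+2\beta)$. Under an embedding condition and an isocapacitary condition, they describe the gap between the two spectra through small ball probabilities.

We ask which gaps are possible. *If the kernel is fixed and $\nu$ is arbitrary, which sequences can be the Mercer spectrum?*

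The bound $\mu_n=O(n^{-1/p})$ holds for all $\nu$ [2], and one might expect every sequence below it to occur. This is false. Among sequences with $a_{2n}\asymp a_n$, those that occur are exactly the ones whose gap $n^{-1/p}/a_n$ is almost increasing. For general sequences the criterion is a monotonicity property of the information gain (Theorem 3).

To prove this, we first compute the spectrum of an arbitrary measure from ball probabilities and capacities (Theorems 1 and 2). These estimates need no embedding, doubling or eigenfunction assumption. They are uniform in $\nu$, so they also apply to kernel matrices on arbitrary point sets.

## 2 Preliminaries

### 2.1 Mercer Spectra

Let $T_\nu f=\int K(\cdot,y)f(y)\,d\nu(y)$ act on $L^2(\nu)$, whose norm we write $\|\cdot\|_\nu$. Let $\mu_1\ge\mu_2\ge\cdots$ be its eigenvalues, padded with zeros if necessary, and let $e_i$ be orthonormal eigenfunctions. With $V$ ranging over subspaces of $\mathcal H_K$,
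$$\mu_n=\sup_{\dim V=n}\ \inf_{f\in V}\frac{\|f\|_\nu^2}{\|f\|_K^2}=\inf_{\operatorname{codim}V<n}\ \sup_{f\in V}\frac{\|f\|_\nu^2}{\|f\|_K^2}.\tag{1}$$

A sequence $a$ is *admissible* if it is nonnegative, nonincreasing and summable, with $a_1>0$. Its *information gain* is
$$\Gamma_a(\lambda)=\sum_{n\ge1}\log(1+a_n/\lambda).$$
We write $\Gamma(\lambda)=\Gamma_\mu(\lambda)=\log\det(I+T_\nu/\lambda)$.

**Definition 2.1.** Admissible sequences are *equivalent*, written $a\approx a'$, if there is an integer $L$ such that $a_{Ln}\le La'_n$ and $a'_{Ln}\le La_n$ for all $n$.

Equivalent sequences have comparable information gains, because $\log(1+Lt)\le L\log(1+t)$. They also have comparable effective dimensions $\sum_n a_n/(a_n+\lambda)$. If $a_{2n}\asymp a_n$, then $a\approx a'$ simply means $a_n\asymp a_n'$.

### 2.2 Potential Theory

As in [19], let
$$\operatorname{cap}(E,F)=\inf\{\|f\|_K^2: f\ge1\text{ on }E,\ f=0\text{ off }F\}.$$
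For a Matérn kernel, scaling gives $\operatorname{cap}(B(x,r),B(x,2r))\asymp r^{-2\beta}$ when $r\le1$. Thus $\nu(B(x,r))r^{2\beta}$ is a ratio of mass to capacity. We call $B(x,2r)$ the *double* of $B(x,r)$.

**Definition 2.2.** The $n$th *isocapacitary number* of $\nu$ is
$$\gamma_n=\sup\ \min_{i\le n}\ \nu(B(x_i,r_i))\,r_i^{2\beta},$$
where the supremum is over families of $n$ balls with $r_i\le1$ and pairwise disjoint doubles.

Among $n+1$ disjoint doubles, one misses any given $n$-point set $Z$. Hence
$$\gamma_{n+1}\le\sup\{\nu(B(x,r))r^{2\beta}:B(x,2r)\cap Z=\emptyset\}.\tag{2}$$

For a dyadic subcube $Q$ of $[0,1]^d$ with side $\ell(Q)$, put $w(Q)=\nu(Q)\ell(Q)^{2\beta}$. Boundaries are assigned so that each level partitions $[0,1]^d$. We define the cube count and the quantization error by
$$\mathcal B(\lambda)=\#\{Q:w(Q)\ge\lambda\},\qquad \mathcal Q_n=\inf_{\#Z\le n}\int\operatorname{dist}(x,Z)^{2\beta}\,d\nu(x).$$

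**Remark (Notation).** Balls are open, and balls and distances refer to the maximum norm $|\cdot|$. We write $u\preceq v$ for $u\le Cv$, and $u\asymp v$ when both $u\preceq v$ and $v\preceq u$. Constants depend only on $K$ and $d$, except in statements about a given sequence $a$, where they may also depend on $a$.

### 2.3 Assumptions

**Assumption 1.** $K(x,y)=\kappa(x-y)$ is real and continuous, $\kappa(0)=1$, and $\mathcal F\kappa(\xi)\asymp(1+|\xi|^2)^{-\sigma}$, where $\sigma=\beta+d/2$ and $\beta>0$.

**Assumption 2.** $\nu$ is a Borel probability measure on $\mathcal X=[0,1]^d$.

Assumption 1 says that $\mathcal H_K=H^\sigma(\mathbb R^d)$ with equivalent norms. Assumption 2 allows atomic and singular measures. Both are in force throughout. For $\beta\notin\mathbb N$ we set
$$m=\lfloor\beta\rfloor,\qquad D=\binom{m+d}{d}.$$
Thus $D$ is the dimension of the polynomials of degree at most $m$. The non-integer orders include the Laplace kernel and all other half-integer Matérn kernels.

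#### 2.3.1 Related Work

For bounded densities, the asymptotics of $\mu_n$ go back to Widom [22]. Birman and Solomyak [2] bounded $\mu_n$ for all measures using adaptive dyadic partitions, and $\mathcal B(\lambda)$ is essentially the size of such a partition. Two-sided bounds for regular fractal measures appear in [21].

The closest results for general measures are those of Kesseböhmer and Niemann [14]. They express the upper growth exponent of the eigenvalue counting function through the $L^q$-spectrum of $\nu$. The same quantity governs the upper quantization dimension [15]. Janz, Akhavan and Tsybakov [11] recently determined the order of the *maximum* of the information gain over designs. Our estimates hold up to constants for each measure and at each scale.

The lower bound by disjoint capacitors is the method of Grigor'yan, Netrusov and Yau [10], which [19] applies to balls of equal radius. Counting eigenvalues by cubes is also an idea of Fefferman and Phong for Schrödinger operators [8, 13]. The case $d=1$, $\beta=1/2$ is a Krein string. It has an exact inverse theory [12], and a formula for its log-determinant up to constants is available through canonical systems [16]. We know of no earlier description of the attainable spectra outside this case.

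### 2.4 Results

We begin with the spectrum of a given measure.

**Theorem 1.** For every $\beta>0$ and $n\ge1$, we have $\mu_n\succeq\gamma_n$. Moreover:

**(a)** If $\beta\notin\mathbb N$, then for all $n,j\ge1$,
$$\mu_{Dn+j}\preceq\Big(1+\frac nj\Big)\gamma_{n+1}.$$
In particular $\mu\approx\gamma$, with a constant $L$ that does not depend on $\nu$.

**(b)** If $\beta\notin\mathbb N$, the bound $\mu_{Dn+1}\preceq\gamma_{n+1}$ holds for all $n$ and $\nu$ if and only if $\sigma-m<3/2$. The bound $\mu_{Dn}\preceq\gamma_{n+1}$ fails for every fixed $n$.

**(c)** If $\beta\in\mathbb N$, the bound $\mu_j\preceq\gamma_2$ fails for every fixed $j$.

When $\sigma<3/2$, we obtain $\mu_n\asymp\gamma_n$ for every $n$ and every $\nu$. This is also the range in which $f\mapsto|f|$ is bounded on $H^\sigma$, a weak form of the Markov property assumed in [19].

Small ball probabilities therefore determine the spectrum with no further condition, but through the best balls and not the lightest ones. If $\nu$ dominates a positive multiple of Lebesgue measure on some ball, then $\gamma_n\ge c_\nu n^{-1/p}$. So an isolated zero of a continuous density opens no gap. The same test functions work on the circle, which shows that the polynomial eigenbasis supposed in [19, Lemma 1] cannot occur for kernels of Matérn type.

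Counting all cubes of large weight, including nested ones, gives the information gain. Here the integer orders are not exceptional.

**Theorem 2.** For every $\beta>0$ and $0<\lambda\le\Lambda\le1$,
$$\Gamma(\lambda)\asymp\mathcal B(\lambda)\qquad\text{and}\qquad\lambda^p\,\Gamma(\lambda)\preceq\Lambda^p\,\Gamma(\Lambda).$$

Taking $\Lambda=1$ recovers the known worst-case bound $\Gamma(\lambda)\preceq\lambda^{-p}$. Theorem 2 shows that the same growth limit applies from every starting scale. Our main result is that this is the only constraint.

**Theorem 3.** Let $\beta\notin\mathbb N$ and let $a$ be admissible. There is a probability measure $\nu$ on $\mathcal X$ with $\mu\approx a$ if and only if, for some $C$,
$$\lambda^p\,\Gamma_a(\lambda)\le C\Lambda^p\,\Gamma_a(\Lambda)\qquad\text{for all }0<\lambda\le\Lambda\le1.\tag{3}$$

**Corollary 3.1.** Suppose also that $a_{2n}\asymp a_n$. There is a measure with $\mu_n\asymp a_n$ if and only if $n^{1/p}a_n\preceq k^{1/p}a_k$ for all $k\le n$.

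For example, a sequence as in the corollary cannot be constant on intervals $[k,k^2]$ with $k$ arbitrarily large, however fast its polynomial decay.

Long plateaus do become possible after steep drops. If $a_n=O(e^{-cn})$, then $-\lambda\Gamma_a'(\lambda)\preceq1+\log(1/\lambda)\preceq\Gamma_a(\lambda)$ on $(0,1]$. Integrating gives $\Gamma_a(\lambda)\preceq(1+\log(\Lambda/\lambda))^2\,\Gamma_a(\Lambda)$. So every exponentially decaying admissible sequence occurs up to equivalence.

Finally, for $\beta<1$ the change of index in Theorem 1 disappears in every dimension once the eigenvalues are summed.

**Theorem 4.** For $\beta\notin\mathbb N$ and $n\ge1$,
$$\sum_{i>Dn}\mu_i\ \preceq\ \mathcal Q_n\ \preceq\ \sum_{i>n}\mu_i .$$
In particular, $\sum_{i>n}\mu_i\asymp\mathcal Q_n$ when $\beta<1$.

For the Laplace kernel, the residual of kernel PCA with $n$ components is thus comparable to the optimal $n$-median cost. Quantization bounds the Nyström error, as observed in [23]. Here the trace error is at most $\int\min_{z\in Z}\|K(x,\cdot)-K(z,\cdot)\|_K^2\,d\nu\preceq\int\operatorname{dist}(x,Z)^{2\beta}d\nu$. Hence for $\beta<1$, exactly $n$ landmarks come within a constant factor of the best rank-$n$ approximation. For general kernels the optimal factor is $n+1$ [7].

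## 3 Conclusion

For Matérn kernels of non-integer order, the Mercer spectrum of any design is equivalent to its sequence of isocapacitary numbers, and the spectra that occur are exactly those satisfying (3). At integer orders, (3) remains necessary, but balls no longer determine the spectrum and we have not characterized the attainable sequences. We have also not optimized the factor $1+n/j$ when $\sigma-m\ge3/2$, or the dependence of the constants on $d$.

## Appendix A. Proof of Theorem 1

We use a multilevel frame of the type introduced in [5]. Fix a tensor-product Daubechies scaling function $\phi$ with more than $\sigma+1$ continuous derivatives, supported in $B(0,A)$ with $A\ge1$. For $I=(k,v)$ with $k\ge0$ and $v\in\mathbb Z^d$, set
$$\ell_I=2^{-k},\qquad x_I=2^{-k}v,\qquad B_I=B(x_I,A\ell_I),\qquad\phi_I(x)=\ell_I^\beta\,\phi(2^kx-v).$$
At each level the balls $B_I$ have bounded overlap, and
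$$\sum_{\ell_I=\ell}\phi_I=\ell^\beta,\qquad\sum_{\ell_I=\ell}\phi_I^2\asymp\ell^{2\beta}.\tag{4}$$
Define $S:\ell^2\to L^2(\nu)$ by $Sc=\sum_Ic_I\phi_I$. By Lemma E.1, $SS^*\asymp T_\nu$ in the operator order. Hence $\mu_n$ is comparable to the square of the $n$th singular value of $S$.

We also fix $\chi\in C_c^\infty(B(0,2))$ equal to $1$ on the closed unit ball. For a finite set $Z$, we write $\delta(x)=\operatorname{dist}(x,Z)$ and let $z(x)$ be a measurably chosen nearest point of $Z$.

**Lemma A.1.** Let $n\ge1$ and $\lambda>\gamma_{n+1}$. There is a nonempty $Z\subset\mathcal X$ with $\#Z\le n$ such that, for all $y\in\mathbb R^d$, $r>0$ and $t\ge1$,
$$\nu\{x\in B(y,tr):r/2<\delta(x)\le r\}\preceq t^d\lambda r^{-2\beta}.\tag{5}$$

*Proof.* Call $B(x,r)$ *heavy* if $x\in\mathcal X$, $r\le1$ and $\nu(B(x,r))r^{2\beta}\ge\lambda$. Heavy balls have radius at least $\lambda^{1/(2\beta)}$.

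We make a Vitali selection, starting from the small balls. At each step, consider the heavy balls whose doubles miss the doubles already chosen. Among them, choose one whose radius is less than twice the infimum of their radii. Since $\lambda>\gamma_{n+1}$, this stops after at most $n$ steps. Let $Z$ be the set of chosen centers, or any single point if there is no heavy ball.

Every heavy ball $B(x,r)$ ceases to be eligible when some $B(x_i,r_i)$ is chosen. Then $r_i<2r$ and $\delta(x)\le|x-x_i|<2r+2r_i<6r$. The part of the set in (5) lying in $\mathcal X$ is covered by $O(t^d)$ balls of radius $r/12$ centered in it. By the preceding inequality, none of these balls is heavy. ∎

**Lemma A.2.** Let $\beta\notin\mathbb N$, $\eta=\operatorname{dist}(\beta,\mathbb Z)$, and $1\le\#Z\le n$. Let $Rf(x)$ be $f(x)$ minus the value at $x$ of the degree-$m$ Taylor polynomial of $f$ at $z(x)$. Then $S-RS$ has rank at most $Dn$, and $Rf=0$ on $Z$. For $x\notin Z$,
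$$|R\phi_I(x)|\preceq\delta(x)^\beta\theta_I(x),\qquad\sum_I\theta_I(x)\preceq1,$$
where
$$\theta_I(x)=\min\Big(\frac{\delta(x)}{\ell_I},\frac{\ell_I}{\delta(x)}\Big)^{\eta}\,\mathbf 1\{x\in B_I\text{ or }z(x)\in B_I\}.$$

*Proof.* Since $\beta>m$, the series $Sc$ converges in $C^m$. The function $(S-RS)c$ is determined by at most $Dn$ derivatives of $Sc$ on $Z$.

Clearly $R\phi_I(x)=0$ unless $x$ or $z(x)$ lies in $B_I$. If $\ell_I\ge\delta$, Taylor's theorem gives $|R\phi_I|\preceq\ell_I^\beta(\delta/\ell_I)^{m+1}$. If $\ell_I<\delta$, bounding each term separately gives $|R\phi_I|\preceq\ell_I^\beta(\delta/\ell_I)^m$. Both are at most $\delta^\beta\theta_I$. Each level contributes boundedly many nonzero $\theta_I(x)$, so their sum is dominated by a geometric series. ∎

**Lower bound.** Given $n$ balls with disjoint doubles, consider the functions
$$f=\sum_ic_ir_i^\beta\chi\big((\cdot-x_i)/r_i\big).$$
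They satisfy $\|f\|_\nu^2\ge\sum_ic_i^2\,\nu(B(x_i,r_i))r_i^{2\beta}$. By Lemma E.2, $\|f\|_K^2\preceq\sum_ic_i^2$. Now (1) gives $\mu_n\succeq\gamma_n$.

**Part (a).** Take $\lambda>\gamma_{n+1}$ and $Z$ from Lemma A.1. By Lemma A.2 and the Cauchy–Schwarz inequality,
$$\|RSc\|_\nu^2\preceq\sum_I\omega_Ic_I^2,\qquad\omega_I=\int\theta_I\,\delta^{2\beta}\,d\nu.\tag{6}$$

Order $Z$ by repeatedly choosing a point farthest from those already listed. Let $\rho(z)$ be the distance from $z$ to its predecessors, with $\rho=\infty$ for the first point. Then $Z_r=\{z:\rho(z)\ge r\}$ is $r$-separated, and every point of $Z$ is at distance less than $r$ from it.

Split the integral $\omega_I$ into the layers $r/2<\delta\le r$, with $r$ dyadic. Put $B_I^*=B(x_I,(A+2)\ell_I)$.

- If $r\ge\ell_I$, the part of the layer where $\theta_I\ne0$ lies in $B(x_I,(A+1)r)$. By (5), it contributes $O(\lambda(\ell_I/r)^\eta)$.
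- If $r<\ell_I$, that part is covered by the balls $B(z,2r)$ with $z\in Z_r\cap B_I^*$. By (5), each contributes $O(\lambda(r/\ell_I)^\eta)$.

Only boundedly many $z\in B_I^*$ have $\rho(z)\ge\ell_I$. Summing over $r$ therefore gives
$$\omega_I\preceq\lambda(1+u_I),\qquad u_I=\sum_{z\in Z\cap B_I^*,\ \rho(z)<\ell_I}\big(\rho(z)/\ell_I\big)^\eta .$$
Each $z$ lies in boundedly many $B_I^*$ per level, so $\sum_Iu_I\preceq n$. After the $j-1$ largest $u_I$ are removed, the rest are $O(n/j)$.

Require $c$ to vanish at the removed indices and to satisfy $Sc=RSc$. This defines a subspace of codimension less than $Dn+j$. On it, (6) gives $\|Sc\|_\nu^2\preceq\lambda(1+n/j)\|c\|^2$. Letting $\lambda\downarrow\gamma_{n+1}$ proves the bound, and the choice $j=n$ gives $\mu\approx\gamma$.

**Part (b), sufficiency.** Suppose that $\sigma-m<3/2$, and take $\lambda$ and $Z$ as above. Let $f\in\mathcal H_K$ have vanishing derivatives of order at most $m$ on $Z$. This imposes at most $Dn$ conditions.

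For $|\alpha|=m$, the function $g_\alpha=|\partial^\alpha f|$ is nonnegative and vanishes at $z=z(x)$. With the oscillation defined in Lemma E.3,
$$g_\alpha(z+h)\le g_\alpha(z+h)+g_\alpha(z-h)-2g_\alpha(z)\le4\operatorname{osc}g_\alpha(y,r)$$
whenever $|h|\le\delta(x)$, $|y-x|<\delta(x)$ and $r>3\delta(x)$. Taylor's theorem gives $|f(x)|\preceq\delta^m\max_\alpha\sup_{|h|\le\delta}g_\alpha(z+h)$. Averaging over $y$ and $r$ yields
$$f(x)^2\preceq\sum_{|\alpha|=m}\int_{3\delta(x)}^{6\delta(x)}\int_{B(x,\delta(x))}\operatorname{osc}g_\alpha(y,r)^2\,r^{2m-d}\,dy\,\frac{dr}r .$$
For fixed $(y,r)$, the points $x$ involved have mass $O(\lambda r^{-2\beta})$ by (5). Since $\delta\le1$ on $\mathcal X$, Fubini's theorem and Lemma E.3 give
$$\|f\|_\nu^2\preceq\lambda\sum_{|\alpha|=m}\int_0^6\!\!\int\operatorname{osc}g_\alpha(y,r)^2\,r^{-2(\sigma-m)}\,dy\,\frac{dr}r\preceq\lambda\|f\|_K^2 .$$
By (1), $\mu_{Dn+1}\preceq\gamma_{n+1}$.

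**Part (b), sharpness.** Both $\mu_n$ and $\gamma_n$ are homogeneous in $\nu$, so our examples need not be normalized.

Let $1/(2h)$ be an integer and let $Z$ consist of $n$ points of $h\mathbb Z^d\cap[0,\frac12]^d$. Fix a finite set $Y\subset\mathcal X$ on which no nonzero polynomial of degree at most $m$ vanishes identically. For $\rho<h/4$, let $\nu_\rho$ put mass $\rho^{-2\beta}$ at each point of $Z+\rho Y$.

A ball that meets $Z+\rho Y$, and whose double misses $Z$, has radius less than $\rho$. It therefore meets only one cluster, and (2) gives $\gamma_{n+1}(\nu_\rho)\preceq1$.

Let $U$ be the $Dn$-dimensional span of the functions $(x-z)^\alpha\chi(4(x-z)/h)$ with $z\in Z$ and $|\alpha|\le m$. By the choice of $Y$,
$$\|u\|_{\nu_\rho}^2\ge c_h\,\rho^{2m-2\beta}\|u\|_K^2\qquad(u\in U).$$
Hence $\mu_{Dn}(\nu_\rho)\to\infty$ as $\rho\to0$. This proves the last assertion of (b).

Now suppose that $\sigma-m\ge3/2$. Let $Z$ consist of all the above grid points with $z_d=0$. Let $\nu=\nu_\rho+\nu'$, where $\nu'$ has density $x_d^{-2\sigma}$ on $[0,\frac12]^{d-1}\times[h,1]$. On this set $\delta(x)=x_d$. So a ball of radius $r$ whose double misses $Z$ has $\nu'$-mass $O(r^{d-2\sigma})=O(r^{-2\beta})$. Thus $\gamma_{n+1}\preceq1$, uniformly in $h$ and $\rho$.

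Let $f=x_d^{m+1}\chi$. For fixed $h$, we have $\|f\|_{\nu_\rho}\to0$ as $\rho\to0$. Functions in $U$ vanish on the support of $\nu'$. For small $\rho$, all $t\in\mathbb R$ and all $u\in U$, it follows that
$$\|tf+u\|_\nu^2\ge t^2\big(\|f\|_{\nu'}^2-\|f\|_{\nu_\rho}^2\big)+\tfrac12\|u\|_{\nu_\rho}^2\succeq\|f\|_{\nu'}^2\,\|tf+u\|_K^2 .$$
Therefore $\mu_{Dn+1}\succeq\int_h^1t^{2m+2-2\sigma}dt$, which tends to infinity as $h\to0$.

**Part (c).** Let $\mathbf u=(1,0,\dots,0)$, and put mass $4^{2\beta i}$ at $4^{-i}\mathbf u$ for $1\le i\le M$. A ball of radius $r$ whose double misses the origin contains at most one atom, and that atom has norm greater than $r$. By (2), $\gamma_2\le1$.

Since $\beta$ is an integer, $x_1^\beta\chi$ is smooth. Lemma E.2 shows that $f=x_1^\beta\sum_{k=1}^Mc_k\chi(4^kx)$ satisfies $\|f\|_K^2\preceq\|c\|^2$. On the other hand,
$$\|f\|_\nu^2=\sum_{i\le M}\Big(\sum_{k\le i}c_k\Big)^2 .$$
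The $j$th singular value of the $M\times M$ summation matrix is $\big(2\sin\frac{(2j-1)\pi}{4M+2}\big)^{-1}$. Hence $\mu_j\succeq(M/j)^2$ for $j\le M$, which is unbounded in $M$. ∎

## Appendix B. Proof of Theorem 2

On $L^2(\nu)$, put
$$U_k=\sum_{\ell_I=2^{-k}}\phi_I\otimes\phi_I,\qquad V_k=\sum_{l\ge k}U_l,\qquad W_k=(\lambda+V_{k+1})^{-1/2}U_k(\lambda+V_{k+1})^{-1/2}.$$
The kernel of $V_k$ is uniformly $O(2^{-2k\beta})$, so $\operatorname{tr}V_k\to0$. Lemma E.1 gives $V_0\asymp T_\nu$ and $U_k\le4^\sigma V_{k+1}$. Hence $0\le W_k\le4^\sigma$. Telescoping the determinant gives
$$\Gamma(\lambda)\asymp\log\det(I+V_0/\lambda)=\sum_k\log\det(I+W_k)\asymp\sum_k\operatorname{tr}W_k=\sum_Iy_I,$$
where $y_I=\langle\phi_I,(\lambda+V_{k+1})^{-1}\phi_I\rangle$ for $\ell_I=2^{-k}$.

For an upper bound, use $y_I\le\min(4^\sigma,\|\phi_I\|_\nu^2/\lambda)$. Here $\|\phi_I\|_\nu^2\preceq\sum w(Q)$, summed over the boundedly many cubes of side $\ell_I$ that meet $B_I$.

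For a lower bound, let $Q$ have side $2^{-k}$ and positive mass. By (4), some $I$ of that level with $B_I\cap Q\ne\emptyset$ satisfies $\langle\phi_I,\mathbf 1_Q\rangle\succeq2^{-k\beta}\nu(Q)$. By the Cauchy–Schwarz inequality,
$$y_I\ge\frac{\langle\phi_I,\mathbf 1_Q\rangle^2}{\langle\mathbf 1_Q,(\lambda+V_{k+1})\mathbf 1_Q\rangle}\succeq\frac{w(Q)}{\lambda+w(Q)} .$$
Each $I$ is used by boundedly many cubes. We conclude that
$$\Gamma(\lambda)\asymp\sum_Q\min\big(1,w(Q)/\lambda\big)\ge\mathcal B(\lambda).\tag{7}$$

Now let $\lambda\le\Lambda\le1$. The cubes with $w(Q)\ge\Lambda$ form a tree containing $\mathcal X$, and they contribute $\mathcal B(\Lambda)$ to the sum in (7). There are at most $2^d\mathcal B(\Lambda)$ maximal cubes outside this tree. At depth $i$ below any one of them lie $2^{id}$ cubes, of total weight less than $2^{-2i\beta}\Lambda$. So each maximal cube and its descendants contribute at most
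$$\sum_{i\ge0}\min\big(2^{id},\,2^{-2i\beta}\Lambda/\lambda\big)\preceq(\Lambda/\lambda)^p .$$
Thus $\Gamma(\lambda)\preceq(\Lambda/\lambda)^p\mathcal B(\Lambda)$. Taking $\Lambda=\lambda$ and using (7) gives the first assertion, and the second follows. ∎

## Appendix C. Proof of Theorem 3

Necessity follows from Theorem 2, since equivalent sequences have comparable information gains.

For sufficiency, we build generations of cubes that are as heavy as the sequence requires. Usually a generation comes from bisecting the previous one. When the sequence drops steeply, the mass of each cube concentrates near its center and leaves empty shells. We keep these shells and fill them later, which supplies long plateaus.

Assume (3), and rescale so that $a_1=1$. Put $b=2^d$ and $q=4^\sigma$, so that $q^p=b$ and $q>b\ge2$. For integers $t,k\ge0$, define
$$n_t=\#\{i:a_i\ge q^{-t}\},\qquad t_k=\min\{t:n_t\ge b^k\},$$
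with $\min\emptyset=\infty$. Then $t_0=0$ and $a_{b^k}\asymp q^{-t_k}$.

**Step 1: a discrete form of (3).** For $t\ge u$, condition (3) gives
$$n_t\log2\le\Gamma_a(q^{-t})\preceq b^{t-u}\,\Gamma_a(q^{-u}).\tag{8}$$
Comparing the contribution of each $a_i$ to the two sides, we also have
$$\Gamma_a(q^{-u})\preceq\sum_{v\ge0}\min(1,q^{u-v})\,n_v .$$
By (8), the terms with $v\ge u+g$ sum to $O((b/q)^g\,\Gamma_a(q^{-u}))$. For a large fixed $g$ they can be absorbed on the left, so $\Gamma_a(q^{-u})\preceq\sum_{v<u+g}n_v$.

If $u\ge g$, then (3) gives $\Gamma_a(q^{-u})\preceq\Gamma_a(q^{g-u})\preceq\sum_{v<u}n_v$. If $u<g$, then $\Gamma_a(q^{-u})\preceq1$. So for some $C_1$,
$$n_t\le C_1b^{t-u}\Big(1+\sum_{v<u}n_v\Big)\qquad(0\le u\le t).\tag{9}$$

**Step 2: a schedule.** Fix $N$ with $t_N<\infty$. No constant below depends on $N$. Choose an integer $J\ge0$ with $J\ge2+\log_b(C_1(2J+9))$, and set
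$$s_j=(t_{j+1}-t_j-2J-6)_+\qquad(j<N).$$
Call $k\le N$ *fresh* if $k=0$ or $\sum_{j<k}b^js_j\ge2b^k$. Put $\tau_k=t_k$ if $k$ is fresh, and $\tau_k=\max(t_k,\tau_{k-1}+1)$ otherwise. We claim that
$$t_k\le\tau_k\le t_k+J.\tag{10}$$

If $i$ is not fresh, then
$$1+\sum_{v<t_i}n_v\le1+\sum_{j<i}b^{j+1}(t_{j+1}-t_j)\le(2J+9)\,b^{i+1}.$$
Applying (9) with $u=t_i$ and $t=t_k$ gives $t_i+(k-i)\le t_k+J-1$ for $i\le k\le N$.

Let $f$ be the last fresh index with $f\le k$. Then $\tau_k=\max_{f\le i\le k}(t_i+k-i)$. If $f<k$, the term $i=f$ exceeds the term $i=f+1$ by at most one. This proves (10).

**Step 3: the cells.** Generation $k$ consists of $b^k$ open cubes, called *cells*. A cell $P=B(z,r)$ of generation $k$ has *nominal mass*
$$M(P)=q^{-\tau_k}r^{-2\beta}.$$
If $k<N$, it also has $s_k$ *slots*,
$$B\big(z+3\cdot2^{-i-1}r\,\mathbf u,\ 2^{-i-1}r\big),\qquad1\le i\le s_k .$$
These are disjoint, lie in $P$, and miss $B(z,2^{-s_k}r)$.

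Generation $0$ is the cube $(0,1)^d$. Generation $k\ge1$ is built in one of two ways.

- *If $k$ is not fresh*, put $\Delta=\tau_k-\tau_{k-1}-1$. By (10), $\Delta\ge s_{k-1}$. The *core* of a cell $P=B(z,r)$ of generation $k-1$ is $B(z,q^{-\Delta/(2\beta)}r)$. It misses the slots of $P$, since $q^{1/(2\beta)}>2$. Bisect each core into $b$ equal *children*. Each child has nominal mass $M(P)/b$.
- *If $k$ is fresh*, choose $b^k$ unused slots of earlier generations. This is possible because at least $2b^k$ slots exist and fewer than $b^k$ have been used. In each, place the concentric cube of half the radius. We call it a *guest* of the cell that owns the slot.

After each step, the unused slots and any cores of the latest generation are pairwise disjoint. Let $\nu_N$ put an atom of mass $M(P)$ at the center of every childless cell $P$.

**Step 4: actual masses.** We show that every cell satisfies
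$$M(P)\le\nu_N(P)\le2M(P).\tag{11}$$
Let $P$ have generation $j$. By its descendants we mean $P$, its children, their children, and so on. The childless descendants have total nominal mass $M(P)$, which gives the lower bound. If no later generation is fresh, there are no other atoms in $P$.

Otherwise, let $e+1$ be the first fresh index after $j$. The descendants of $P$ have generations $l\in[j,e]$, and their guests have generation at least $e+1$. Since $\tau$ increases by at least one per step on $[j,e]$, (10) gives
$$t_{e+1}\ge t_{l+1}+(e-l)-J-1 .$$
If $s_l>0$, then also $\tau_l+s_l\le t_{l+1}-J-6$. So the guests of a descendant $P'$ of generation $l$ have total nominal mass at most
$$M(P')\,q^{\tau_l-t_{e+1}}\sum_{i=1}^{s_l}2^{2\beta(i+2)}\le M(P')\,q^{\tau_l+s_l+3-t_{e+1}}\le M(P')\,q^{-2-(e-l)} .$$
Summing over $P'$ and $l$ gives at most $2q^{-2}M(P)\le M(P)/2$. Backward induction on the generation proves (11).

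**Step 5: lower bound on the isocapacitary numbers.** Let $f$ be the last fresh index with $f\le k$. The cells of generation $f$ have disjoint doubles. The generation-$k$ descendants of any one of them are congruent and disjoint, and their doubles lie in its double.

A fixed fraction $c=c(d)$ of generation $k$ therefore has disjoint doubles. By (10) and (11),
$$\gamma_{\lceil cb^k\rceil}(\nu_N)\ge q^{-\tau_k}\succeq a_{b^k}.$$

**Step 6: upper bound on the isocapacitary numbers.** Let $Z$ be the set of centers of the cells of generations $0,\dots,k$, so that $\#Z<2b^k$. Each atom outside $Z$ lies in a cube $F$ of one of two kinds:

- the core of a cell of generation $k$;
- a guest of generation greater than $k$ whose host has generation at most $k$.

These cubes are pairwise disjoint. If $F$ has radius $r_F$, then $\nu_N(F)\preceq q^{-t_{k+1}}r_F^{-2\beta}$ by (11), and every point of $F$ is within $7r_F$ of $Z$.

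Suppose that $B(x,r)$ meets $F$ and that its double misses $Z$. Then $r\le7r_F$. By comparing volumes, only boundedly many disjoint cubes of this size can meet $B(x,r)$. Hence $\nu_N(B(x,r))r^{2\beta}\preceq q^{-t_{k+1}}$, and (2) gives
$$\gamma_{2b^k}(\nu_N)\preceq a_{b^{k+1}}.$$

**Step 7: conclusion.** Theorem 1 now yields
$$\mu_{\lceil cb^k\rceil}(\nu_N)\succeq a_{b^k},\qquad\mu_{2(D+1)b^k}(\nu_N)\preceq a_{b^{k+1}}\qquad(k\le N).\tag{12}$$
By (11), the total mass of $\nu_N$ lies in $[4^\beta,2\cdot4^\beta]$.

If $a$ has finite support, take $N$ maximal. Then (12) holds for all $k$. Otherwise, take a weak subsequential limit of the $\nu_N$. The map $x\mapsto K(x,\cdot)\otimes K(x,\cdot)$ into the operators on $\mathcal H_K$ is norm-continuous on the compact set $\mathcal X$. Its integrals, whose nonzero eigenvalues are the $\mu_n$, therefore converge in norm. So (12) holds for the limit and all $k$.

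After normalizing the measure, (12) and monotonicity give $\mu\approx a$. ∎

**Proof of Corollary 3.1.** If $a_{2n}\asymp a_n$, the increments $t_{k+1}-t_k$ are bounded. Since $(b^k)^{1/p}a_{b^k}\asymp q^{k-t_k}$, the stated condition is equivalent to
$$t_i+(k-i)\le t_k+J\qquad(i\le k)\tag{13}$$
for some $J$.

If $\mu_n\asymp a_n$, then (3) and hence (9) hold. Bounded increments give $1+\sum_{v<t_i}n_v\preceq b^i$, so (9) implies (13).

Conversely, assume (13), and declare only generation $0$ fresh. Then (10) holds, and Steps 3–7 apply without guests. ∎

## Appendix D. Proof of Theorem 4

For any nonempty $Z$ with $\#Z\le n$, Lemma A.2 gives
$$\sum_{i>Dn}\mu_i\preceq\|RS\|_{HS}^2=\sum_I\|R\phi_I\|_\nu^2\preceq\int\delta^{2\beta}\,d\nu .$$
This proves the first inequality.

For the second, we may assume that $\nu$ has more than $n$ support points. Let $\Pi$ be the projection onto $e_1,\dots,e_n$. Draw $Z=(z_1,\dots,z_n)$ with density $\frac1{n!}\det[e_i(z_j)]^2$ with respect to $\nu^{\otimes n}$. This is the determinantal design used for quadrature in [1].

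For a Borel set $B$, let $G=(\int_Be_ie_j\,d\nu)_{i,j\le n}$. Its eigenvalues lie in $[0,1]$, so Andréief's identity gives
$$\mathbb P(Z\cap B=\emptyset)=\det(I-G)\le1-\|G\|.$$
If $f$ is supported in $B$, then $\|\Pi f\|_\nu^2\le\|G\|\,\|f\|_\nu^2$. Consequently,
$$\|(I-\Pi)f\|_\nu^2\ge\mathbb P(Z\cap B=\emptyset)\,\|f\|_\nu^2 .$$
Applying this to each $\phi_I$ and using Lemma E.1, we get
$$\sum_{i>n}\mu_i=\operatorname{tr}\big((I-\Pi)T_\nu\big)\succeq\sum_I\|(I-\Pi)\phi_I\|_\nu^2\ge\mathbb E\int\sum_{I:\,B_I\cap Z=\emptyset}\phi_I(x)^2\,d\nu(x).$$
For $x\in\mathcal X\setminus Z$, take the largest dyadic $\ell\le\delta(x)/(2A)$. Every $B_I$ of that level which contains $x$ misses $Z$. By (4), the inner sum is $\succeq\delta(x)^{2\beta}$. Hence
$$\sum_{i>n}\mu_i\succeq\mathbb E\int\delta^{2\beta}\,d\nu\ge\mathcal Q_n .\qquad∎$$

## Appendix E. Auxiliary Results

**Lemma E.1.** Let $U_k(x,y)=\sum_{\ell_I=2^{-k}}\phi_I(x)\phi_I(y)$. In the order of positive definite kernels, $U_k\le4^\sigma U_{k+1}$ and $\sum_{k\ge0}U_k\asymp K$. The same relations hold for the integral operators on every $L^2(\nu)$.

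*Proof.* Let $E_k$ be the orthogonal projection of $L^2(\mathbb R^d)$ onto the $k$th multiresolution space, and set $E_{-1}=0$. Then $U_k$ is the kernel of $4^{-k\sigma}E_k$. The first claim follows from $E_k\le E_{k+1}$. Next,
$$\sum_{k\ge0}4^{-k\sigma}E_k=(1-4^{-\sigma})^{-1}\sum_{k\ge0}4^{-k\sigma}(E_k-E_{k-1}).$$
For a multiresolution analysis of regularity greater than $\sigma$, one has [17, Chapter 2, Theorem 8]
$$\sum_{k\ge0}4^{-k\sigma}\|(E_k-E_{k-1})g\|_{L^2}^2\asymp\|g\|_{H^{-\sigma}}^2 .$$
By Assumption 1, the right side is comparable to $\iint K(x,y)g(x)g(y)\,dx\,dy$. All these kernels are continuous, so the inequalities pass from test functions $g$ to compactly supported signed measures. ∎

**Lemma E.2.** Let $\varphi\in C_c^\infty(B(0,2))$. Consider finitely many balls $B(x_i,r_i)$ with $r_i\le1$. Suppose that any two whose radii lie in the same interval $(2^{-k-1},2^{-k}]$ have disjoint doubles. Then
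$$\Big\|\sum_ic_ir_i^\beta\varphi\big((\cdot-x_i)/r_i\big)\Big\|_K^2\le C_\varphi\sum_ic_i^2 .$$

*Proof.* Let $g_k$ collect the terms with $r_i\in(2^{-k-1},2^{-k}]$, and let $A_k$ be the $\ell^2$ norm of their coefficients. Disjointness gives $\|g_k\|_{H^t}\le C_{\varphi,t}2^{k(t-\sigma)}A_k$ for integers $t\ge0$. Interpolation extends this to all real $t\ge0$. For $k\le l$,
$$|\langle g_k,g_l\rangle_{H^\sigma}|\le\|g_k\|_{H^{2\sigma}}\|g_l\|_{L^2}\le C_\varphi2^{-(l-k)\sigma}A_kA_l .$$
Summing over $k$ and $l$ proves the claim. ∎

**Lemma E.3.** Let $d/2<s<3/2$, and put $\operatorname{osc}g(y,r)=\inf_{L\text{ affine}}\sup_{B(y,r)}|g-L|$. For real $g\in H^s(\mathbb R^d)$,
$$\int_0^6\!\!\int_{\mathbb R^d}\big(\operatorname{osc}|g|(y,r)\big)^2\,r^{-2s}\,dy\,\frac{dr}r\le C_{s,d}\|g\|_{H^s}^2 .$$

*Proof.* For $d/2<s<2$, the oscillation characterization of $B^s_{2,2}=H^s$ [20, Theorem 3.5.1] bounds the left side by a constant times $\big\||g|\big\|_{H^s}^2$. For $0<s<3/2$, one has $\big\||g|\big\|_{H^s}\le C_{s,d}\|g\|_{H^s}$ [4, 18]. ∎
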